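# Option-conditional questions: How much nesting makes them universal?

Claude

*Autonomous unpublished manuscript*

## Abstract

The GQ(λ) algorithm learns the answers to option-conditional questions, a class that Maei and Sutton describe as "possibly universal". We make this suggestion precise and decide it for finite, partially observable worlds. A class of questions is called universal if its answers determine the probability of every future experience. Questions built directly on the current observation are not universal, and the smallest counterexample has six states. They become universal when earlier answers may serve as targets. With $n$ states and $m\ge2$ observations, the worst-case number of layers is then exactly $\lceil (n-m)/3\rceil$, a third of the classical bound for one-step predictions. Linearly many layers are needed even if policies, termination conditions and targets may depend arbitrarily on earlier answers. Nesting the options instead of the questions is exponentially more efficient. Hierarchies of memoryless options are universal at height $O(\log n)$ for a fixed action set, and at height $O(\log^2 n)$ for any action set. Height $\log_2 n-O(1)$ can be necessary, and no constant height suffices even with two actions.

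## Introduction

A long-standing proposal in artificial intelligence is that an agent's knowledge should consist of predictions about its own experience. Maei and Sutton (2010) gave this proposal a learning algorithm, GQ(λ). Its input is a *question*, made up of a policy $\pi$, a termination condition $\beta$, an outcome target $z$ and a transient target $r$. They remark in passing that this class of questions is possibly universal. The same class, under the names general value functions and forecasts, underlies much later work (Sutton et al., 2011; Schaul and Ring, 2013; Schlegel et al., 2021; Ring, 2021).

Is the class universal? If the four functions may read the state of the world, or the whole history, then it trivially is. But an agent whose knowledge consists of predictions can read only what it senses and what it has already predicted. The issue is whether questions built from this material can tell apart any two situations that have different futures.

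For one-step predictions the answer is classical. In a world with $n$ states and $m$ observations, action–observation sequences of length at most $n-m$ determine all others (Paz, 1971; see also Littman, Sutton and Singh, 2002). Hence $n-m$ layers of a temporal-difference network (Sutton and Tanner, 2005) suffice. Options were added to these representations so that one prediction could span many steps (Sutton, Rafols and Koop, 2006; Wolfe and Singh, 2006), and Ring (2021) illustrates how twelve layers could lead from pixels to floor plans. To our knowledge, no better general guarantee than $n-m$ layers has been given, nor any lower bound. The closest negative result concerns control. Steckelmacher et al. (2018) show that memoryless options cannot alternate between two actions while the observation is constant, and they repair this by letting the choice of an option depend on its predecessor.

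In this paper, we determine the required number of layers exactly. In the worst case, temporal abstraction saves a factor of three and no more, because an option forgets the order in which things happened. We then show that ordinary options over options (Sutton, Precup and Singh, 1999) recover this order with only polylogarithmically many levels. No option in these hierarchies has a clock or knows which sub-option ran last. Order is recovered by taking linear combinations of answers.

We begin with notation and define three classes of questions. Next we characterize one layer of questions and use the characterization to find the required depth. We then analyze hierarchies of options, and close with lower bounds on their height.

## Notation and background

A *world* has a finite set $\mathcal S$ of $n$ states, a finite set $\mathcal A$ of actions, and transition matrices $P_a$. Each state emits one of $m$ observations, and each observation is emitted by some state. Observation noise can be absorbed into the state. Let $E_o$ be the diagonal indicator matrix of the states that emit $o$, and let $\mathbf 1$ be the all-ones column vector. A *belief* $\mu$ is a probability row vector supported on states with a common observation.

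A *test* of length $k\ge0$ is a vector

$$E_{o_0}P_{a_0}E_{o_1}\cdots P_{a_{k-1}}E_{o_k}\mathbf 1. \tag{1}$$

Its product with $\mu$ is the probability of seeing $o_0,\dots,o_k$ when taking $a_0,\dots,a_{k-1}$. Let $U$ be the span of all tests. Beliefs $\mu$ and $\nu$ are *equivalent* if $(\mu-\nu)U=0$.

Put $V_0=\operatorname{span}\{E_o\mathbf 1\}$, which has dimension $m$. For a subspace $W$ put

$$W^+=W+\sum_{o,a}E_oP_aW .$$

Then $U$ is the smallest subspace that contains $V_0$ and satisfies $U^+=U$. Consequently,

$$V_0\subseteq W\subsetneq U\quad\text{implies}\quad W\subsetneq W^+\subseteq U. \tag{2}$$

In particular, the tests of length at most $n-m$ span $U$.

The *answer* to a question $(\pi,\beta,z,r)$ with discount $\gamma\in(0,1)$ is

$$Q(\mu,a)=\mathbb E\Big[\sum_{t<k}\gamma^t r(s_t,a_t)+\gamma^k z(s_k)\ \Big|\ s_0\sim\mu,\ a_0=a\Big]. \tag{3}$$

After the first action, the agent stops with probability $\beta$ at each step and otherwise acts according to $\pi$. The stopping time is $k\ge1$, and the outcome is zero if $k=\infty$. Maei and Sutton leave the outcome undiscounted. This difference is immaterial here, since we use the discount only to make sums converge.

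A class of questions is *universal* for a world if any two beliefs with the same observation and the same answers, for every question in the class and every first action, are equivalent. The observation and the answers then form a sufficient statistic for the future.

We will twice use the following fact. If a power series converges near the origin and takes values in a subspace for all small positive arguments, then all its coefficients lie in that subspace. To see this, apply any linear functional that vanishes on the subspace.

## Three classes of questions

A question is *flat* if its four functions depend on the state only through the observation. We consider three ways of building on flat questions.

**Linear nesting.** Here $\pi$ and $\beta$ still depend only on the observation, but the targets may be earlier answers. Let $V_{d+1}$ be spanned by $V_d$ and all vectors $E_oQ(\cdot,a)$, where the question has $z\in V_d$ and $r(\cdot,a')\in V_d$ for every $a'$. Every $V_d$ is closed under the matrices $E_o$. The agent can evaluate such targets. Indeed, if $\mu_t$ is its posterior belief, then $\mu_tz$ is determined by the observation and the earlier answers, and using it in place of $z(s_t)$ leaves (3) unchanged. Depth $d$ is universal if $(\mu-\nu)V_d=0$ implies that $\mu$ and $\nu$ are equivalent. Depth one is the flat class.

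**Unrestricted nesting.** Here all four functions may be arbitrary bounded functions of the observation and the earlier answers. Formally, write $\mu\sim_0\nu$ if the observations agree. Write $\mu\sim_{d+1}\nu$ if $\mu\sim_d\nu$ and the two beliefs have the same answers to every question whose four functions depend on the posterior belief only through its $\sim_d$ class. Depth $d$ is universal if $\sim_d$ implies equivalence. This class contains the previous one.

**Nested options.** An option of height zero is an action. An option of height at most $h+1$ is a pair $(\pi,\beta)$ of functions of the observation, where $\pi$ is a distribution over a finite list of options of height at most $h$. It draws a sub-option and runs it to termination. It then stops with probability $\beta$, and otherwise draws again. A question of height $h\ge1$ consists of an option $(\pi,\beta)$ of height at most $h$, with targets as in a flat question. The action $a$ in (3) takes the place of the first sub-option. Height one is the flat class, and no question here refers to another question's answer.

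Our results on the depth or height needed in the worst case are as follows.

| Class | Lower bound | Upper bound |
|---|---|---|
| Linear nesting, $m\ge2$ | $\lceil (n-m)/3\rceil$ | $\lceil (n-m)/3\rceil$ |
| Unrestricted nesting, $m=2$ | $\lfloor (n-2)/6\rfloor$ | $\lceil (n-2)/3\rceil$ |
| Nested options | $\log_2 n-O(1)$ | $O(\log^2 n)$ |
| Nested options, two actions | $\log^* n-O(1)$ | $O(\log n)$ |

Here $\log^*$ is the iterated logarithm.

## What one layer of questions knows

Let $\mathcal X$ be the space of matrices $X=\sum_{o,a}x_{o,a}E_oP_a$ with real coefficients, and define

$$\operatorname{Sym}W=\operatorname{span}\{X^jw: X\in\mathcal X,\ j\ge0,\ w\in W\}.$$

**Theorem 1.** *One layer. For every $d\ge 0$, $V_{d+1}=(\operatorname{Sym}V_d)^+$.*

*Proof.* For a question with targets in $V_d$, put $B=\sum_o\beta(o)E_o$, $x_{o,a}=(1-\beta(o))\pi(o,a)$ and $r_\pi=\sum_{o,a}\pi(o,a)E_or(\cdot,a)$. Expanding (3) gives

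$$Q(\cdot,a)=r(\cdot,a)+\gamma P_a\sum_{j\ge0}\gamma^jX^j\big(Bz+(I-B)r_\pi\big). \tag{4}$$

The vector in parentheses lies in $V_d$, which proves one inclusion.

Conversely, any small positive array $x$ arises from some $\pi$ and some $\beta>0$. Given $w\in V_d$, take $r=0$ and $z=B^{-1}w\in V_d$. Then $\sum_j\gamma^jE_oP_aX^jw\in V_{d+1}$ for all small positive $x$. Extracting coefficients gives $E_oP_aX^jw\in V_{d+1}$ for all $j$ and all $X\in\mathcal X$. Together with $V_d$, these vectors span $(\operatorname{Sym}V_d)^+$. □

The coefficient of a monomial in $X^j$ is a sum over all orderings of a multiset of observation–action pairs. Flat questions therefore know exactly the sums of test probabilities over reorderings of everything between the first action and the final observation.

## Depth of nested questions

Theorem 1 suggests hiding information in the difference between the action sequences $\mathsf{ab}$ and $\mathsf{ba}$. Each such difference takes three dimensions to store and costs the agent a whole layer. The next theorem shows that this is the worst possible.

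**Theorem 2.** *Exact depth of linear nesting. Let $n>m\ge2$. Depth $\lceil (n-m)/3\rceil$ is universal for every world with $n$ states and $m$ observations. In some such world with two actions, no smaller depth is universal.*

*Proof.* For the upper bound, we show that $V_{d+1}\ne U$ implies $\dim V_{d+1}\ge\dim V_d+3$. Write $W=V_d$ and $Z=\operatorname{Sym}W$. By Theorem 1 and (2),

$$W\subsetneq W^+\subseteq Z\subsetneq Z^+=V_{d+1}.$$

It remains to exclude $Z=W^+=W\oplus\mathbb Rv$. In that case, some $w\in W$ and $X\in\mathcal X$ satisfy $Xw\notin W$. Since $Z^+\ne Z$, some $X\in\mathcal X$ also satisfies $Xv\notin Z$. For this fixed $w$, each condition fails only on a proper subspace of $\mathcal X$, so a single $X$ satisfies both. Write $Xw=cv+w'$ with $c\neq0$ and $w'\in W$. Then

$$X^2w=cXv+Xw'\notin Z,$$

contrary to the definition of $Z$. Hence $V_d\ne U$ forces $m+3d\le n-1$, which gives the upper bound.

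For the lower bound, let $d=\lceil (n-m)/3\rceil-1$. We construct a world with one *lit* state and $3d+2$ *dark* states in which depth $d$ fails. Since $n-m\ge3d+1$, it can be padded to $n$ states and $m$ observations with unreachable absorbing states.

The row vectors that are supported on dark states and sum to zero form a space of dimension $3d+1$. Choose a basis

$$w,\qquad v_i,\ p_i,\ q_i\quad(1\le i\le d),$$

in which $w$ is the difference of the point masses at two dark states $s$ and $s'$. Let $v_0$ be the point mass at the lit state minus that at $s$. Complete the basis with the point masses at $s$ and at the lit state. Define matrices $N_{\mathsf a},N_{\mathsf b}$ by

$$wN_{\mathsf a}=v_d,\quad v_iN_{\mathsf a}=p_i,\quad v_iN_{\mathsf b}=q_i,\quad p_iN_{\mathsf b}=v_{i-1},\quad q_iN_{\mathsf a}=-v_{i-1},$$

with all other images of basis vectors equal to zero. Every image sums to zero. Therefore

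$$P_a=\frac{\mathbf 1\mathbf 1^\top}{3d+3}+\varepsilon N_a$$

is a positive stochastic matrix for small $\varepsilon>0$, and $\xi P_a=\varepsilon\xi N_a$ whenever $\xi$ sums to zero. This way of embedding signed matrices goes back to Turakainen (1969).

Let $X\in\mathcal X$ have coefficients $x_{\mathsf a},x_{\mathsf b}$ at the dark observation. For $i\ge1$,

$$v_iX=\varepsilon(x_{\mathsf a}p_i+x_{\mathsf b}q_i),\qquad v_iX^2=\varepsilon^2(x_{\mathsf a}x_{\mathsf b}-x_{\mathsf b}x_{\mathsf a})v_{i-1}=0. \tag{5}$$

Let $Z_j$ be spanned by $w$ and the $v_i,p_i,q_i$ with $i>j$. We claim that $Z_jV_j=0$ for $0\le j\le d$. This is clear for $j=0$. Assume it for some $j<d$, and let $\xi\in Z_{j+1}$. Then $\xi V_j=0$, and $\xi E_oP_a\in Z_{j+1}+\mathbb Rv_{j+1}$. Each basis vector of this last space either is a $v_i$ with $i>j$ or is mapped by $X$ to a multiple of one. By (5), $\xi E_oP_aX^l\in Z_j$ for every $l\ge0$. Theorem 1 now gives $\xi V_{j+1}=0$.

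Thus $wV_d=0$, so $s$ and $s'$ have the same answers up to depth $d$. However, $wP_{\mathsf a}(P_{\mathsf a}P_{\mathsf b})^d=\varepsilon^{2d+1}v_0$, which is nonzero at the lit state. So $s$ and $s'$ are not equivalent. □

In particular, flat questions are universal for all worlds with at most five states, and they fail in a world with six.

Unrestricted nesting might be expected to escape this bound, since earlier answers can serve a policy as a clock or a memory. In the worst case it gains at most about another factor of two.

**Theorem 3.** *Depth of unrestricted nesting. For every $K\ge1$ there is a deterministic world with $6K+2$ states, three actions and two observations in which unrestricted nesting of depth $K-1$ is not universal.*

*Proof.* The world has rooms $1,\dots,K$. Room $j$ contains two entrances $e_j^0,e_j^1$ and four other states $p_j,q_j,t_j,u_j$. There are also two absorbing states $e_0^0$ and $e_0^1$, and only $e_0^1$ is lit. Inside room $j$,

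$$e_j^1\xrightarrow{\mathsf a}p_j\xrightarrow{\mathsf b}t_j,\qquad e_j^0\xrightarrow{\mathsf b}q_j\xrightarrow{\mathsf a}t_j,$$

and every other use of $\mathsf a$ or $\mathsf b$ leads to $u_j$. Action $\mathsf c$ leads from $t_j$ to $e_{j-1}^1$, and from the rest of the room to $e_{j-1}^0$. Point-mass beliefs remain point masses, so we identify them with states.

We prove by induction on $d$ that each room $j>d$ lies in a single $\sim_d$ class. For $d=0$, this holds because all rooms are dark. Assume it for $d$, and take a question whose functions are constant on $\sim_d$ classes. Let $F(s)$ be its expected return on arrival at $s$, before the decision to stop.

In a room $j>d$ all four functions are constant. So the law of the actions and stopping decisions made before leaving the room does not depend on the starting state. In particular, neither the expected return collected inside the room nor the law of the exit time depends on it.

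From $e_j^1$, the exit is to $e_{j-1}^1$ exactly when the first three actions are $\mathsf{abc}$. From $e_j^0$, this happens exactly when they are $\mathsf{bac}$. These events have the same probability and the same exit time. Hence $F(e_j^0)=F(e_j^1)$ for all $j>d$.

It follows that $F$ is constant on each room $j>d+1$, because the two exits of such a room have equal value. Then $Q(s,a)=r(s,a)+\gamma F(\text{successor of }s\text{ under }a)$ is constant on the room as well. This completes the induction.

Thus $t_K\sim_{K-1}u_K$. But the sequence $\mathsf c(\mathsf{abc})^{K-1}$ leads from $t_K$ to the lit state and from $u_K$ to a dark one. □

## Universality of nested options: Jordan-product analysis

A memoryless option cannot be told to run one sub-option and then another while the observation stays fixed. It can only draw twice from the same distribution. In matrix terms, it supplies the *Jordan product* $Y\circ Z=YZ+ZY$ in place of $YZ$. In this section we show that this product is enough, and that it need not be nested deeply.

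The *model* $M_\omega$ of an option $\omega$ is the matrix of its discounted termination probabilities. For an action, $M_a=\gamma P_a$. For $\omega=(\pi,\beta)$,

$$M_\omega=\sum_{j\ge0}\big(G(I-B)\big)^jGB,\qquad G=\sum_{o,\omega'}\pi(o,\omega')E_oM_{\omega'}. \tag{6}$$

The corresponding question with $r=0$ has answers

$$Q(\cdot,a)=\gamma P_a\sum_{j\ge0}\big((I-B)G\big)^jBz. \tag{7}$$

Let $\mathcal M_h$ be the span of the matrices $E_oM_\omega$ with $\omega$ of height at most $h$. These spaces increase with $h$ and are closed under left multiplication by each $E_o$.

**Lemma 1.** *Operations costing one level. Let $h\ge1$ and $Y,Z\in\mathcal M_h$. Then $YE_o$ and $Y\circ Z$ lie in $\mathcal M_{h+1}$, and $P_aY\mathbf 1$ is a linear combination of answer vectors of questions of height $h+1$.*

*Proof.* An option of height one with $\beta=0$ has model zero. By assigning it the leftover probability, we can realize $G=\sum c_{o,\omega'}E_oM_{\omega'}$ for any finite list of options of height at most $h$ and any small positive coefficients $c$.

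Now extract coefficients in $c$. With $B=E_o$, the linear term of (6) is $GE_o$. With $B=I/2$, its quadratic term is $G^2/4$. With $B=I/2$ and $z=\mathbf 1$, the linear term of (7) is $\gamma P_aG\mathbf 1/4$. These terms lie in the required spaces for all real $c$, and hence for all $G\in\mathcal M_h$. Finally, $Y\circ Z=(Y+Z)^2-Y^2-Z^2$. □

In particular, $E_oP_aE_{o'}\in\mathcal M_2$.

The difficult part of a test is a long stretch on which the observation does not change. Fix $o$ and put $X_a=E_oP_aE_o$. A *monomial* is an expression built from the $X_a$ by Jordan products, and its *degree* is the number of occurrences of these generators. Let $R_Y$ be the operator $Z\mapsto Y\circ Z$ on $n\times n$ matrices. A *string* is a product $R_{Y_1}\cdots R_{Y_k}$ in which the $Y_i$ are monomials. Its *length* is $k$, and its *degree* is the sum of their degrees. Put

$$L=3+\min\{4|\mathcal A|,\ \lfloor16\log_2n\rfloor\}. \tag{8}$$

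The next lemma starts from a standard identity of Jordan algebras (Jacobson, 1968). Length bounds in terms of the number of generators are familiar in that subject, from work of Zelmanov and Skosyrskii, and we include a proof to obtain an explicit constant. The bound in terms of $n$ uses a rank argument in the style of Nisan (1991).

**Lemma 2.** *Short strings. Every string of degree at most $d$ is a linear combination of strings of degree at most $d$ and length at most $L$.*

*Proof.* Let $\mathcal F_k$ be the span of the strings of degree at most $d$ and length at most $k$. We show that $\mathcal F_k=\mathcal F_{k-1}$ for $k>L$. Write $\equiv$ for equality modulo $\mathcal F_{k-1}$. We have

$$R_XR_YR_Z+R_ZR_YR_X+R_{(X\circ Z)\circ Y}=R_{X\circ Y}R_Z+R_{Y\circ Z}R_X+R_{X\circ Z}R_Y, \tag{9}$$

because each side, applied to a matrix $W$, is the sum of the 24 ordered products of $X,Y,Z,W$. By (9), exchanging $Y_i$ and $Y_{i+2}$ in a string of length $k$ changes its sign modulo $\mathcal F_{k-1}$. So the string is alternating in its odd places, and also in its even places. In particular, it is $\equiv0$ if one monomial occupies two places of the same parity.

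*The bound in terms of $n$.* Suppose that $R_{Y_1}\cdots R_{Y_k}$ has degree at most $d$ and is not in $\mathcal F_{k-1}$. Choose a linear functional $\varphi$ that vanishes on $\mathcal F_{k-1}$ but not on this string. Let $j=\lfloor k/4\rfloor$.

For each $j$-element subset $J$ of $\{1,3,\dots,4j-1\}$, permute the first $2j$ odd places so that the $Y_i$ with $i\in J$ come first. Cut the resulting string after place $2j$, into a head $H_J$ and a tail $T_J$. By alternation, $\varphi(H_JT_J)\ne0$.

Now let $J\ne J'$ and $\deg H_J\le\deg H_{J'}$. Then $H_JT_{J'}$ has degree at most $d$, and any $Y_i$ with $i\in J\setminus J'$ occupies two of its odd places. Hence $\varphi(H_JT_{J'})=0$.

With the subsets ordered by degree, the matrix $\varphi(H_JT_{J'})$ is therefore triangular with nonzero diagonal. So the $H_J$ are linearly independent in a space of dimension $n^4$, and

$$2^j\le\binom{2j}{j}\le n^4 .$$

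Thus $k\le4j+3\le16\log_2n+3$.

*The bound in terms of $|\mathcal A|$.* Suppose that $k\ge4|\mathcal A|+4$. Group the first $4|\mathcal A|+4$ factors into consecutive pairs, and write each pair as

$$R_YR_Z=\tfrac12\big(S(Y,Z)+D(Y,Z)\big),$$

where $S(Y,Z)=R_YR_Z+R_ZR_Y$ and $D(Y,Z)=R_YR_Z-R_ZR_Y$. Exchanging two pairs changes the sign twice, so pairs commute modulo $\mathcal F_{k-1}$. Moreover, inside the string,

$$S(Y_1,Y_2)S(Y_3,Y_4)\equiv D(Y_1,Y_3)D(Y_2,Y_4)+D(Y_1,Y_4)D(Y_2,Y_3).$$

To check this, write $\langle pq|uv\rangle$ for $R_{Y_p}R_{Y_u}R_{Y_q}R_{Y_v}$, which is alternating on each side of the bar. Both sides reduce to

$$\langle13|24\rangle+\langle14|23\rangle+\langle23|14\rangle+\langle24|13\rangle .$$

We may therefore eliminate all but at most one factor $S$. Every remaining term has at least $2|\mathcal A|+1$ factors $D$.

Direct expansion, with $[Y,Z]=YZ-ZY$, gives

$$D(Y,Z)W=[[Y,Z],W],\qquad [Y\circ Y',Z]=[Y,Y'\circ Z]+[Y',Y\circ Z].$$

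By induction on the degree of $Y$, each $D(Y,Z)$ is thus a sum of terms $D(X_a,Z')$ of the same total degree. After making this replacement and expanding, every string has generators in at least $2|\mathcal A|+1$ places. At least $|\mathcal A|+1$ of these places have the same parity, so two of them hold the same generator. Every such string is $\equiv0$. □

We now combine Lemma 2 with the tree-halving method of Brent (1974).

**Theorem 4.** *Universality of nested options. In every world, the questions of height at most $(L+2)(\log_2n+2)+1$ are universal, where $L$ is given by (8).*

*Proof.* First, we show that every monomial of degree $d$ lies in $\mathcal M_h$ for

$$h=2+(L+1)\lfloor\log_2d\rfloor. \tag{10}$$

The case $d=1$ was noted above. For $d\ge2$, start at the root of the expression and descend to a subexpression of degree greater than $d/2$ for as long as possible. This writes the monomial as a string of degree less than $d/2$ applied to $Y'\circ Y''$, where $Y'$ and $Y''$ have degree at most $d/2$. By Lemma 2, we may replace the string by a combination of strings of length at most $L$, whose monomials have degree less than $d/2$. Lemma 1, used $L+1$ times, completes the induction. Let $h_0$ be the value of (10) at $d=n$.

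Next consider a *piece*, meaning a product of at most $n$ steps in which the observation changes exactly once:

$$X_{a_1}\cdots X_{a_i}\,(E_oP_aE_{o'})\,X'_{b_1}\cdots X'_{b_l},\qquad o\ne o',\quad X'_b=E_{o'}P_bE_{o'}.$$

If $Z=E_oZE_{o'}$, then $X_a\circ Z=X_aZ$ and $X'_b\circ Z=ZX'_b$. So the piece is obtained by applying to $E_oP_aE_{o'}$ one string for $o'$ and one string for $o$. By the two lemmas and (10), every piece lies in $\mathcal M_{h_0+2L}$.

Now take a product $E_{o_0}P_{a_0}\cdots P_{a_{k-1}}E_{o_k}$ with $k\le n$ in which the observation changes $p\ge1$ times. Cut it into $p$ pieces. If $Y=E_oYE_{o'}$ and $Z=E_{o'}Z$ with $o\ne o'$, then

$$YZ=E_o(Y\circ Z). \tag{11}$$

So two consecutive groups of pieces can be joined in one level, provided that the observation at their junction differs from the one at the start of the first group. For $p=2$ this holds automatically. For $p\ge3$, the junctions after pieces $\lfloor p/2\rfloor$ and $\lfloor p/2\rfloor+1$ carry different observations, so one of them qualifies. Both groups then have at most $\lfloor p/2\rfloor+1$ pieces. By induction, $i+1$ levels suffice when $p\le2^i+1$. The whole product therefore lies in $\mathcal M_{h_1}$, where

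$$h_1=h_0+2L+\lceil\log_2n\rceil+1.$$

Tests in which the observation never changes reduce to the others, by repeated use of

$$X_a\mathbf 1=E_o\mathbf 1-\sum_{o'\ne o}E_oP_aE_{o'}\mathbf 1 .$$

Since tests of length at most $n$ span $U$, we obtain $U\subseteq V_0+\mathcal M_{h_1}\mathbf 1$.

Finally, $U=V_0+\sum_{o,a}E_oP_aU$. The vectors in $P_aV_0$ are answers to flat questions with $\beta=1$. By Lemma 1, those in $P_a\mathcal M_{h_1}\mathbf 1$ are combinations of answers of height $h_1+1$. Hence two beliefs with the same observation and the same answers at this height agree on $U$. It remains to note that $h_1+1\le(L+2)(\log_2n+2)+1$. □

The hierarchy need not be wide. For a given world, build it level by level, admitting a new option only if it calls options already admitted and enlarges the span of the matrices $E_oM_\omega$. Lemma 1 holds for these spans too. So, besides the actions and the option that never terminates, at most $n^2$ sub-options and $n$ questions are needed.

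## Lower bounds on height

In this section we show that the height must grow with the world. The first construction uses the standard alternating polynomial (Amitsur and Levitzki, 1950). The second uses the fact that symmetric products preserve subexponential growth (compare Smith, 1976).

**Theorem 5.** *No fixed height is universal. Let $h\ge1$. Questions of height $h$ fail to be universal*

*(a) in a deterministic world with $2^{h+4}$ states, $h+3$ actions and two observations;*

*(b) in a world with two actions and two observations, whose number of states is at most a tower of twos of height $h+O(1)$.*

*Proof.* Both worlds have two starting states $s^+$ and $s^-$ and a horizon $k\ge2$. From either start, the observations at times $0,\dots,k-1$ are dark. At time $k$ the world is in one of two absorbing states, one lit and one dark. For $w\in\mathcal A^k$, let $f(w)$ be the probability of light from $s^+$ minus that from $s^-$. The two starts are inequivalent if $f\ne0$.

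Fix a question of height $h$ and a first action $a$. Let $\sigma=(\omega_1,\dots,\omega_l,a')$, with $l\le h$, be the chain of options that is running when the $k$th action $a'$ is taken. Let $\Pr(w,\sigma)$ be the probability that the first $k$ actions are $w$ and the chain is $\sigma$. This probability is the same from both starts, and so is the expected return collected before time $k$. The expected remaining return depends only on $\sigma$ and the absorbing state. Hence the answers agree provided that

$$\sum_wf(w)\Pr(w,\sigma)=0\quad\text{for every }\sigma. \tag{12}$$

We compute these probabilities with formal series in the noncommuting letters of $\mathcal A$. Let $c_\omega$ be the series whose coefficient at $w$ is the probability that $\omega$, seeing only darkness, executes $w$ and terminates. For an action, $c_a=a$. For $\omega=(\pi,\beta)$, with both functions evaluated in the dark, put

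$$g_\omega=\sum_{\omega'}\pi(\omega')c_{\omega'},\qquad u_\omega=\sum_{j\ge0}(1-\beta)^jg_\omega^j .$$

Then $c_\omega=\beta u_\omega g_\omega$. Each option in the chain completes some number of sub-options before calling the next member of the chain. Therefore, up to a factor independent of $w$, $\Pr(w,\sigma)$ is the coefficient of $w$ in

$$a\,u_{\omega_1}\cdots u_{\omega_l}\,a'. \tag{13}$$

(a) Take $k=h+3$ actions. Let $f(w)$ be the sign of $w$ if $w$ is a permutation of the actions, and zero otherwise. To realize this $f$, the world records the set of actions used so far and a sign. The sign starts as $\pm$ at $s^\pm$ and flips with each inversion. A repeated action leads to the dark absorbing state. After $k$ distinct actions, the light comes on exactly when the sign is positive. This takes $2(2^k-1)+2=2^{h+4}$ states.

Map the series to the exterior algebra on the letters. By induction on height, $g_\omega$ maps to a vector. Its square then maps to zero, so $c_\omega$ maps to a vector and $u_\omega$ maps to one plus a vector. The image of (13) thus has degree at most $h+2<k$. Its coefficient in degree $k$ is therefore zero, which is (12).

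(b) Let $\mathcal K_0$ be the span of the two letters. Let $\mathcal K_{i+1}$ be the span of all fully symmetrized products of one or more homogeneous elements of $\mathcal K_i$. By induction, if $\omega$ has height at most $i$, then every homogeneous component of $c_\omega$, and of $u_\omega-1$ when $\omega$ is not an action, lies in $\mathcal K_i$.

Let $\kappa_{i,d}$ be the dimension of $\mathcal K_i$ in degree $d$, and put $x_i=\sum_d\kappa_{i,d}(3/4)^d$. Then $x_i\ge x_0=3/2$. The space $\mathcal K_{i+1}$ is spanned by one element for each nonempty multiset of basis elements of $\mathcal K_i$. Since $-\ln(1-y)\le2y$ on $[0,3/4]$,

$$1+x_{i+1}\le\prod_{d\ge1}\big(1-(3/4)^d\big)^{-\kappa_{i,d}}\le e^{2x_i}. \tag{14}$$

In particular, every $x_i$ is finite. Over all questions of height $h$, the degree-$k$ components of the series (13) span a space of dimension at most

$$(4/3)^k\,(3/2)^2\,(1+x_h)^h .$$

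Choose the least $k$ with $(3/2)^{k-2}>(1+x_h)^h$. This dimension is then less than $2^k$, so some nonzero $f$ with $|f|\le1$ satisfies (12) for all these questions at once.

Let the world record its start and the actions taken, and turn on the light with probability $(1\pm f(w))/2$. It has $2^{k+1}$ states. By (14), $6x_{i+1}\le2^{6x_i}$, which gives the tower bound. □

## Conclusion

When the questions that GQ(λ) is designed to answer depend only on the current observation, they are not universal, because they lose the order of events. They become universal under either of the two usual forms of composition, at very different costs. Predictions about predictions need linearly many layers, exactly $\lceil (n-m)/3\rceil$ when earlier answers are used as linear targets. Options over options need only polylogarithmically many levels.

The bounds on height are not tight. We leave a gap between $\log n$ and $\log^2n$ in general, and between $\log^*n$ and $\log n$ for a fixed action set. Our results also concern exact answers only. The differences that distinguish two situations may be very small, and we have not bounded the experience that GQ(λ) would need to detect them.
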